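\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{The Speed Limit of the Iteratively Preconditioned\\ Gradient-Descent (IPG) Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The IPG observer passes its preconditioner from one sample to the next, and its published convergence guarantee requires the state to move slowly. We determine how slowly it must move. We consider noise-free autonomous systems with $L$-Lipschitz dynamics, $L\ge2$, whose observability mapping has a symmetric Jacobian with eigenvalues in $[1,\kappa]$. The observer repeats the same $d$ pairs of nonnegative step-sizes at every sample. For each fixed dimension $n\ge8$, and $d$ at most a small multiple of $\sqrt\kappa$, the largest normalized speed at which any such step-sizes guarantee local convergence is of order $d^2(\kappa L)^{-1/d}$. If the preconditioner step-sizes are at most $1/\kappa$, the limit is of order $d(\kappa L)^{-1/d}$. Hence, for fixed $n\ge8$ and $L$, the optimal number of iterations at a fixed positive speed is $(1+o(1))\ln\kappa/(2\ln\ln\kappa)$, where the existing guarantee needs order $\kappa$. Convergence at all speeds takes $\Theta(\sqrt\kappa)$ iterations. One of the obstructions is geometric: a slow half-turn of the Jacobian's eigenvectors gives the preconditioner a negative eigenvalue, although the Jacobian stays positive definite.
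\end{abstract}

\section{Introduction}

We study how fast a trajectory the IPG observer can follow with a given number of iterations per sample. The system is
\begin{align}
x_{k+1}=F(x_k),\qquad y_k=h(x_k),\qquad k\ge1, \label{eq:sys}
\end{align}
with state $x_k\in\R^n$ and measurement $y_k\in\R^p$. A window of $N$ measurements is $Y_k=(y_k,\ldots,y_{k+N-1})=H(x_k)$, where $H=(h,h\circ F,\ldots,h\circ F^{N-1})$ is the {\em observability mapping}. We take $n=Np$, write $H_x$ for the Jacobian of $H$, and label each window by its first state.

Newton-type observers estimate $x_k$ by a few iterations on the equation $H(w)=Y_k$~\cite{moraal,biyik}. Fast moving horizon estimators truncate an optimizer in a similar way~\cite{alessandri}. The IPG observer of Chakrabarti and Chopra~\cite{ipgobs}, built on the optimizer of~\cite{ipgls,ipgopt}, replaces the inverse Jacobian by a matrix $K$ that is updated alongside the estimate $w$. For each $k$ and $i=0,\ldots,d-1$,
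\begin{align}
K_k^{(i+1)}&=K_k^{(i)}-\alpha^{(i)}\big(H_x(w_k^{(i)})K_k^{(i)}-I\big), \label{eq:K}\\
w_k^{(i+1)}&=w_k^{(i)}-\delta^{(i)}K_k^{(i)}\big(H(w_k^{(i)})-Y_k\big). \label{eq:w}
\end{align}
The observer outputs $\hat x_{k+N-1}=F^{N-1}(w_k^{(d)})$ and starts the next window from
\begin{align}
w_{k+1}^{(0)}=F(w_k^{(d)}),\qquad K_{k+1}^{(0)}=K_k^{(d)}. \label{eq:warm}
\end{align}

In~\eqref{eq:warm} the estimate is moved forward by the dynamics, but the preconditioner is left behind. The convergence theorem of Chakrabarti and Chopra~\cite[Theorem~1]{source} therefore restricts the motion of the state. Suppose that $H_x$ is symmetric with eigenvalues in $[1,\kappa]$, and let $L$ and $L_2$ be Lipschitz constants of $F$ and $H_x^{-1}$. Conditions~(iv)--(v) of that theorem bound the quantity
\begin{align}
\Delta=\kappa L_2\sup_{k\ge1}\norm{x_{k+1}-x_k}, \label{eq:speed}
\end{align}
which we call the {\em speed}. They force $\Delta<1/2$, however large $d$ is. In addition, condition~(i) requires $d>(\kappa-1)\ln L$ in the worst case. We ask how far these conditions can be relaxed.

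The closest lower bounds we know concern time-varying optimization. Madden, Becker and Dall'Anese~\cite{madden} show that the optimal tracking error of first-order methods is of order $\sqrt\kappa$ times the drift of the minimizer. They also destabilize the heavy-ball method by abruptly exchanging the eigenvectors of a Hessian. Van Scoy and Bianchin~\cite{vanscoy} bound the convergence rate of gradient-based tracking methods. In~\eqref{eq:w}, however, the tracking error of $K$ multiplies the state error. A bound on its size does not decide stability, especially when the $\delta^{(i)}$ can be chosen to compensate for it.

{\bf Summary of Our Contributions}: Our results concern the symmetric class above, with $L\ge2$ and with nonnegative step-sizes that are the same at every sample. Let $q=2$ if these step-sizes are otherwise free, and $q=1$ if $\alpha^{(i)}\le1/\kappa$ is required, as it is in~\cite{source}. Below, $c_0$ and $C_0$ are absolute constants.
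\begin{itemize}
\item Explicit step-sizes give local linear convergence whenever $\Delta\le c_0\,d^q(\kappa L)^{-1/d}/\chi$. Here $\chi\le n$, and $\chi$ is also at most logarithmic in $\kappa$ (Theorem~\ref{thm:upper}).
\item If $n\ge8$ and $\kappa\ge C_0d^q$, every choice of step-sizes is unstable on some smooth system with $\Delta\le C_0\,d^q(\kappa L)^{-1/d}$ (Theorem~\ref{thm:lower}). This is our main result. In fixed dimension, it matches Theorem~\ref{thm:upper} jointly in $d$, $\kappa$ and $L$.
\item For fixed $n\ge8$ and $L$, as $\kappa\to\infty$, the optimal $d$ is $(1+o(1))\ln\kappa/(q\ln\ln\kappa)$ under any fixed positive bound on the speed, and $\Theta(\kappa^{1/q})$ without a bound (Corollary~\ref{cor}).
\end{itemize}

\section{Assumptions and Prior Results}

\subsection{Assumptions}

Norms are Euclidean or spectral, and $\jmath=\sqrt{-1}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ are absolute unless stated otherwise. Fix $\kappa\ge1$ and $L\ge2$.

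\begin{assumption}\label{as:1}
The state $x_1$ lies in a compact convex set $\cO$ with $F(\cO)\subset\cO$.
\end{assumption}
\begin{assumption}\label{as:2}
The maps $F$ and $h$ are $C^2$, and $F$ is $L$-Lipschitz on $\R^n$.
\end{assumption}
\begin{assumption}\label{as:3}
For every $x\in\R^n$, $H_x(x)$ is symmetric with eigenvalues in $[1,\kappa]$.
\end{assumption}

In~\eqref{eq:speed}, $L_2$ is the Lipschitz constant of $H_x^{-1}$ on $\cO$. The lower endpoint $1$ in Assumption~\ref{as:3} only fixes the units of $y$. That assumption makes $H$ a diffeomorphism, so our systems satisfy all four standing assumptions of~\cite{source}, with $l=\Lambda=\kappa$ in its notation. Thus our lower bound applies to the class considered there.

Symmetry is not assumed in~\cite{source}, but the analysis there relies on a result for Hessians, and its Lemma~3 deduces $\norm{I-\alpha H_x}<1$ from the eigenvalues. That deduction is valid for symmetric matrices. It fails for $H_x=\left[\begin{smallmatrix}1&3\\0&1\end{smallmatrix}\right]$ and every $\alpha>0$.

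A {\em schedule} is a list of pairs $\alpha^{(i)},\delta^{(i)}\ge0$, $0\le i<d$, used at every sample, with
\[
a:=\alpha^{(0)}+\cdots+\alpha^{(d-1)}>0 .
\]
It is {\em short} if every $\alpha^{(i)}\le1/\kappa$. A schedule may depend on $n,\kappa,L$ and on a bound for $\Delta$.

The observer {\em converges locally} on a trajectory if the following holds for each $K_1^{(0)}$ in some nonempty open set: for all $w_1^{(0)}$ near $x_1$, the errors $\norm{w_k^{(d)}-x_k}$ tend to zero and are bounded by a fixed multiple of $\norm{w_1^{(0)}-x_1}$. It is {\em unstable} if, for Lebesgue-almost every $K_1^{(0)}$, the derivative $\partial w_k^{(0)}/\partial w_1^{(0)}$ at $w_1^{(0)}=x_1$ grows at least exponentially in norm. Instability excludes local convergence, because the error bound would bound these derivatives.

\subsection{Prior Results on Polynomials}

We use the following known facts.

\begin{lemma}\label{lem:prior}
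Let $Q$ be a polynomial of degree at most $m$.
\begin{enumerate}
\item[(a)] (Markov; see~\cite{borwein}) $\max_{[0,\kappa]}|Q'|\le(2m^2/\kappa)\max_{[0,\kappa]}|Q|$.
\item[(b)] (Bernstein; see~\cite{borwein}) For complex $|z|\le\epsilon$, $|Q(z)|\le(1+\sqrt2)^m\max_{[-\epsilon,\epsilon]}|Q|$.
\item[(c)] (\cite[Lemma~F.2]{velikanov}) If $Q(\lambda)=\prod_{l=1}^m(1-\lambda/r_l)$ with $r_1\ge\cdots\ge r_m>0$, and $|Q|\le1$ on $[0,\kappa]$, then every initial partial product obeys the same bound.
\end{enumerate}
\end{lemma}

\section{Convergence Below the Speed Limit}

We first introduce notation used in both bounds. Put
\[
J_k=H_x(x_k),\qquad G_k=J_k^{-1},\qquad P_i(\lambda)=\prod_{l<i}(1-\alpha^{(l)}\lambda),\qquad P=P_d .
\]
If $w_1^{(0)}=x_1$, then $w_k^{(i)}=x_k$ for all $k$ and $i$. We call the resulting preconditioners {\em nominal} and denote them by $\bar K_k^{(i)}$. With $E_k=\bar K_k^{(0)}-G_k$, equations~\eqref{eq:K} and~\eqref{eq:warm} give
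\begin{align}
\bar K_k^{(i)}=G_k+P_i(J_k)E_k,\qquad E_{k+1}=P(J_k)E_k+G_k-G_{k+1}. \label{eq:nom}
\end{align}
The residual in~\eqref{eq:w} vanishes along this solution, so variations of $K$ do not affect $w$ to first order. The linearized error is therefore multiplied by $F_x(x_k)M_k$ at sample $k$, where
\begin{align}
M_k=\prod_{i=0}^{d-1}\big(I-\delta^{(i)}\bar K_k^{(i)}J_k\big). \label{eq:M}
\end{align}
In matrix products, factors with larger index stand to the left. Finally, let
\[
\theta:=\sup_k\norm{G_{k+1}-G_k}\le\min\{\Delta,\kappa\}/\kappa .
\]

We use two schedules, both with $\delta^{(i)}=1$. The short schedule $\mathcal S_1$ has $\alpha^{(i)}=1/(2\kappa)$. For $\mathcal S_2$, concatenate blocks indexed by $m=2,4,8,\ldots$, where block $m$ lists the numbers
\[
\frac1{\kappa\sin^2(\pi l/m)},\qquad l=1,\ldots,m-1,
\]
in nondecreasing order, and keep the first $d$ entries. Taking step-sizes from the roots of a polynomial goes back at least to Young~\cite{young}. Ordered blocks of this kind are used for gradient descent in~\cite{velikanov}.

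\begin{lemma}\label{lem:sched}
For $\mathcal S_q$, $0\le i\le d$ and $\lambda\in[0,\kappa]$, we have $|P_i(\lambda)|\le\big(1+i^q\lambda/(160\kappa)\big)^{-1}$.
\end{lemma}
\begin{proof}
For $q=1$, use $(1-t)^i\le(1+it)^{-1}$ on $[0,1]$. For $q=2$, write $\lambda=\kappa\sin^2u$. Block $m$ contributes the Fej\'er polynomial
\[
Q_m=\prod_{l=1}^{m-1}\Big(1-\frac{\sin^2u}{\sin^2(\pi l/m)}\Big)=\Big(\frac{\sin mu}{m\sin u}\Big)^2 .
\]
Let $t=m^2\lambda/\kappa$. If $t\le4$, all factors lie in $[0,1]$ and the one with $l=1$ is at most $1-t/\pi^2$. If $t\ge4$, then $Q_m\le1/t$. In both cases $Q_m\le(1+t/\pi^2)^{-1}$. An unfinished block contributes at most $1$ in modulus, by Lemma~\ref{lem:prior}(c). After $i\ge1$ steps the last finished block has $m>i/4$. Since $16\pi^2<160$, the bound follows.
\end{proof}

Set
\[
\tau=\frac{d^q}{160\kappa},\qquad \chi=\min\Big\{n,\ 1+\frac14\ln\Big(1+\frac1\tau\Big)\Big\}.
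\]
The next lemma shows that the nominal preconditioner is more accurate in the directions where $J_k$ is large. The Jacobians need not commute. As in the analysis of slowly varying systems~\cite{desoer}, we use a Lyapunov function adapted to the current Jacobian.

\begin{lemma}\label{lem:track}
For $\mathcal S_q$, if $E_1=0$ and $\theta\le\tau/(12\chi)$, then $\norm{(G_k+\tau I)^{-1}E_k}\le6\chi\theta/\tau$ for all $k$.
\end{lemma}
\begin{proof}
For a symmetric matrix $B$ with eigenvalues in $[\tau,1+\tau]$, let $R_t=(B+tI)^{-1}$ and
\[
\nu_B(y)=\int_0^\infty\norm{B^2R_t^2y}\,dt .
\]
We first note that
\begin{align}
\int_0^\infty\norm{BR_t^2}\,dt\le\chi. \label{eq:chi}
\end{align}
Indeed, the integrand is the largest of $n$ functions $\beta/(\beta+t)^2$, each of integral $1$. Alternatively, maximize over $\beta\in[\tau,1+\tau]$. The ranges $t\le\tau$ and $t\ge1+\tau$ then contribute $1/2$ each, and between them the integrand is at most $1/(4t)$.

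The derivative of $BR_t=I-tR_t$ in a direction $X$ is $tR_tXR_t$. Since $\norm{tR_t}\le1$, the derivative of $(BR_t)^2$ has norm at most $2\norm X\norm{BR_t^2}$. Write $B_k=G_k+\tau I$ and $\nu_k=\nu_{B_k}$. Applying~\eqref{eq:chi} along the segment from $B_k$ to $B_{k+1}$ gives
\begin{align}
|\nu_{k+1}(y)-\nu_k(y)|\le2\chi\theta\norm y\le\tfrac\tau6\norm y. \label{eq:lip}
\end{align}

Now take $B=B_k$. For an eigenvalue $\lambda$ of $J_k$ and $\beta=1/\lambda+\tau$, Lemma~\ref{lem:sched} gives
\[
|P(\lambda)|\le1-\frac\tau\beta\le\Big(\frac{\beta}{\beta+\tau/2}\Big)^2\le\Big(\frac{\beta+t}{\beta+t+\tau/2}\Big)^2,\qquad t\ge0 .
\]
Thus $\norm{B^2R_t^2P(J_k)y}\le\norm{B^2R_{t+\tau/2}^2y}$. Integrating,
\begin{align}
\nu_k(P(J_k)y)\le\nu_k(y)-\norm y\int_0^{\tau/2}\frac{\tau^2\,dt}{(\tau+t)^2}=\nu_k(y)-\tfrac\tau3\norm y. \label{eq:dec}
\end{align}

We claim that $\norm{E_k^Ty}\le(6\theta/\tau)\nu_k(y)$ for all $y$. This holds for $k=1$. If it holds for $k$, then~\eqref{eq:nom},~\eqref{eq:dec} and~\eqref{eq:lip} yield
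\[
\norm{E_{k+1}^Ty}\le\frac{6\theta}\tau\nu_k(P(J_k)y)+\theta\norm y\le\frac{6\theta}\tau\Big(\nu_{k+1}(y)-\frac\tau6\norm y\Big)+\theta\norm y=\frac{6\theta}\tau\nu_{k+1}(y).
\]
Finally, $\nu_k(B_k^{-1}y)\le\chi\norm y$ by~\eqref{eq:chi}. Apply the claim to $B_k^{-1}y$ and transpose.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{as:1}--\ref{as:3} hold. Let $q\in\{1,2\}$, $d\ge1$, $c_0=1/115200$, and
\begin{align}
\min\{\Delta,\kappa\}\le\frac{c_0}{\chi}\,d^q(\kappa L)^{-1/d}. \label{eq:cond}
\end{align}
Then there is $r>0$ such that, whenever $\norm{w_1^{(0)}-x_1}\le r$ and $\norm{K_1^{(0)}-G_1}\le r$, the observer with schedule $\mathcal S_q$ satisfies
\[
\norm{w_k^{(d)}-x_k}\le2^{-k}\norm{w_1^{(0)}-x_1},\qquad k\ge1 .
\]
The error of $\hat x_{k+N-1}$ is at most $L^{N-1}$ times this bound.
\end{theorem}
\begin{proof}
We first bound the linearization and then control the nonlinear terms.

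{\bf Part 1}: Take the nominal preconditioners with $E_1=0$. Condition~\eqref{eq:cond} gives $\theta\le\tau(\kappa L)^{-1/d}/(720\chi)$, so Lemma~\ref{lem:track} applies. Since $\delta^{(i)}=1$, equations~\eqref{eq:nom}--\eqref{eq:M} give
\[
J_kM_kJ_k^{-1}=\prod_{i=0}^{d-1}\Big[-P_i(J_k)(I+\tau J_k)\,(G_k+\tau I)^{-1}E_k\Big].
\]
By Lemma~\ref{lem:sched}, $\norm{P_i(J_k)(I+\tau J_k)}$ is at most $(d/i)^q$ for $i\ge1$ and at most $1+d^q/160$ for $i=0$. Both bounds are at most $4d^2/(i+1)^2$. The product of these numbers is $4^d(d^d/d!)^2\le30^d$. Hence
\[
\norm{M_k}\le\kappa\,(180\chi\theta/\tau)^d\le1/(4L).
\]

{\bf Part 2}: In this part, constants may depend on the system and the schedule, but not on $k$. Let $e_k=\norm{w_k^{(0)}-x_k}$ and $f_k=\norm{K_k^{(0)}-\bar K_k^{(0)}}$. The nominal preconditioners are bounded by Lemma~\ref{lem:track}. Thus, when $e_k,f_k\le1$, the inner iterates lie in a fixed compact set, on which $H_x$ is Lipschitz. Induction on $i$ gives $w_k^{(i)}-x_k=O(e_k)$ and
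\begin{align*}
K_k^{(i)}-\bar K_k^{(i)}&=P_i(J_k)(K_k^{(0)}-\bar K_k^{(0)})+O(e_k),\\
w_k^{(i+1)}-x_k&=(I-\bar K_k^{(i)}J_k)(w_k^{(i)}-x_k)+O\big((e_k+f_k)e_k\big).
\end{align*}
Consequently, for some $C_*>0$,
\[
\norm{w_k^{(d)}-x_k}\le\Big(\frac1{4L}+C_*(e_k+f_k)\Big)e_k,\qquad f_{k+1}\le f_k+C_*e_k .
\]
Also $e_{k+1}\le L\norm{w_k^{(d)}-x_k}$. Choose $r$ with $(2+2C_*)r\le\min\{1,1/(4LC_*)\}$. Induction on $k$ gives $e_k\le2^{1-k}e_1$, $f_k\le r+C_*\sum_{l<k}e_l\le(1+2C_*)r$, and $\norm{w_k^{(d)}-x_k}\le e_k/(2L)$. This proves the theorem.
\end{proof}

\section{Instability Above the Speed Limit}

Fix a schedule. We construct closed curves of Jacobians along which the inner iterations contract too little, and turn them into systems of the form~\eqref{eq:sys}.

Call a smooth $2\pi$-periodic curve $J(\varphi)$ of symmetric matrices {\em admissible} if its eigenvalues lie in $[2,b]$ for some $b\le\min\{\kappa/2,1/a\}$. A {\em sampling angle} is a number $\omega\in2\pi\mathbb Q\setminus\{0\}$. For $J_k=J(k\omega)$ we have $\norm{P(J_k)}\le e^{-2a}<1$. Therefore~\eqref{eq:nom} has exactly one periodic solution. We write $K_k^*$ for its preconditioner at $i=0$, and $M_k^*$ for the matrix~\eqref{eq:M}.

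\begin{lemma}[Realization]\label{lem:real}
Suppose that $|P|\le1$ on $[1,\kappa]$. Let $J(\varphi)$ be admissible, of size at most $n-2$, with $\norm{\frac{d}{d\varphi}J(\varphi)^{-1}}\le v$ for some $v>0$. Suppose that for some sampling angle $\omega$,
\[
\norm{M_k^*}\ge4/(3L)\quad\text{for all }k .
\]
Then there is a $C^\infty$ system on $\R^n$, with $N=1$ and satisfying Assumptions~\ref{as:1}--\ref{as:3}, that has a periodic trajectory of speed $\Delta\le C\kappa v|\omega|$ on which the observer is unstable.
\end{lemma}
\begin{proof}
Appending a constant block $2I$, we may assume that $J$ has size $n-2$. Write $x=(s,\xi)\in\R^2\times\R^{n-2}$. The trajectory will be $x_k=(s_k,0)$, where $s_k=(\cos k\omega,\sin k\omega)$.

For small $\varsigma>0$, let $\zeta$ be a smooth radial function with values in $[0,1]$, equal to $1$ near the origin and supported in the ball of radius $\varsigma$, such that
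\[
\norm z\,\norm{\nabla\zeta(z)}+\norm z^2\norm{\nabla^2\zeta(z)}\le\varsigma .
\]
A sufficiently slowly varying function of $\ln\norm z$ has these properties. We use it on both $\R^2$ and $\R^{n-2}$.

{\em The output map.} Fix a smooth $\psi:\R\to[0,1]$ supported in $[1/2,3/2]$ with $\psi(1)=1$, and set
\[
\hat G(s)=\psi(\norm s)J(\arg s)^{-1}+(1-\psi(\norm s))J(0)^{-1},\qquad \hat J=\hat G^{-1}.
\]
The first derivatives of $\hat G$ are at most $Cv$ in norm. The matrix $\hat J$ has eigenvalues in $[2,\kappa/2]$ and is constant outside a compact set. Since $P$ is not constant, there is $\lambda_0\in[\kappa/2,3\kappa/4]$ with $|P(\lambda_0)|<1$. Define $H=h=\nabla V$, where
\[
V(s,\xi)=\tfrac12\lambda_0\norm s^2+\norm\xi^2+\tfrac12\zeta(\xi)\,\xi^T(\hat J(s)-2I)\xi .
\]
As $\varsigma\to0$, the difference between $H_x$ and $\diag(\lambda_0I,\ 2(1-\zeta)I+\zeta\hat J)$ tends to zero uniformly on $\R^n$. Fix $\varsigma\le1/2$ so small that Assumption~\ref{as:3} holds and the balls of radius $\varsigma$ about the distinct points $s_k$ are disjoint.

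At $\xi=0$ we have $H_x=\diag(\lambda_0I,\hat J(s))$. There, the derivative of $H_x^{-1}$ along the $l$-th coordinate of $s$ is $\diag(0,\partial_l\hat G)$. Its derivative in a direction $(0,\xi')$ is symmetric and block off-diagonal, and the lower block has columns
\[
-\lambda_0^{-1}\hat G(\partial_l\hat J)\xi'=\lambda_0^{-1}(\partial_l\hat G)\hat J\xi',\qquad l=1,2 .
\]
As $\norm{\hat J}\le\lambda_0$, the derivative of $H_x^{-1}$ at $\xi=0$ has norm at most $Cv$. By continuity, $L_2\le Cv$ on $\cO=\{\norm s\le1,\ \norm\xi\le r\}$ for all small $r>0$. Thus $\Delta\le C\kappa v|\omega|$.

{\em The dynamics.} Choose unit vectors $u_k,z_k$, with the same period as $s_k$, such that $M_k^*z_k=\norm{M_k^*}u_k$. Put $A_k=0.9L\,z_{k+1}u_k^T$. With $\mathrm{Rot}_\omega$ the plane rotation by $\omega$, and sums over the distinct points $s_k$, define
\[
F(s,\xi)=\Big(\mathrm{Rot}_\omega\Big[s-\sum_k\zeta(s-s_k)(s-s_k)\Big],\ \ \sum_k\frac{\zeta(s-s_k)A_k\xi}{\sqrt{1+L^2\norm\xi^2/r^2}}\Big).
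\]
Then $F(\cO)\subset\cO$, $F(x_k)=x_{k+1}$ and $F_x(x_k)=\diag(0,A_k)$. Everywhere, $F_x$ is block triangular, with diagonal blocks of norm at most $1+\varsigma$ and $0.9L$. Its remaining block tends uniformly to zero with $r$. Hence Assumption~\ref{as:2} holds for small $r$.

{\em Instability.} Since $\max_k\norm{P(H_x(x_k))}<1$, every nominal preconditioner approaches $\diag(I/\lambda_0,K_k^*)$. Regard $u_k,z_k$ as vectors of $\R^n$ with zero $s$-component. Then
\[
\frac{\partial w_k^{(0)}}{\partial w_1^{(0)}}\,z_1=\Big(\prod_{l<k}0.9L\,u_l^TM_lz_l\Big)z_k .
\]
Each scalar factor is a polynomial in $K_1^{(0)}$, and is at least $1.2$ for the periodic initialization. So, for almost every $K_1^{(0)}$, no factor vanishes. For every $K_1^{(0)}$, the factors have lower limit at least $1.2$. This proves exponential growth.
\end{proof}

Our first curve produces a preconditioner with a negative eigenvalue. It uses the fact that successive projections onto a turning line drag a vector along with the line, so that a half-turn reverses the vector. This effect is familiar from the geometric phase in optics~\cite{panch} and from repeated quantum measurements~\cite{aharonov}.

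\begin{lemma}[Half-turn]\label{lem:turn}
If $a\le c$ and $\kappa\ge C$, there are an admissible curve of size $6$ with $v\le C$ and a sampling angle $|\omega|\le Ca$ such that $\norm{M_k^*}\ge1$ for all $k$.
\end{lemma}
\begin{proof}
We first study the equation $\dot K=I-\tilde J(t)K$ for $2\times2$ matrices. Let $\Pi_l$ be the orthogonal projection onto the line at angle $\pi l/20$, for $l=0,\ldots,20$. Then
\[
\Pi_{20}\cdots\Pi_0=\diag(-\vartheta,0),\qquad\vartheta=\cos^{20}(\pi/20)\ge1-\pi^2/40>3/4 .
\]
Put $T=1/10$. For small $\varsigma>0$, take smooth functions $b_0,\ldots,b_{20}\ge0$, each of integral $1/\varsigma$, with disjoint supports occurring in this order in $(T-\varsigma,T)$. Extend
\[
\tilde J(t)=2I+\sum_lb_l(t)(I-\Pi_l)
\]
with period $T$, and let $K(t)$ be the periodic solution.

On $[0,T-\varsigma]$ we have $K(t)=I/2+e^{-2t}(K(0)-I/2)$. Across $[T-\varsigma,T]$, the forcing contributes at most $\varsigma$ in norm, and the transition matrix is
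\[
e^{-2\varsigma}\prod_{l=0}^{20}\big(\Pi_l+e^{-1/\varsigma}(I-\Pi_l)\big)\longrightarrow\diag(-\vartheta,0)\qquad(\varsigma\to0).
\]
The period map contracts by at least the factor $e^{-2T}$, so its fixed point converges as $\varsigma\to0$. Solving the limiting equation $K(0)=\diag(-\vartheta,0)\big(I/2+e^{-2T}(K(0)-I/2)\big)$, we find that, uniformly on $[0,T/3]$,
\[
K(t)\longrightarrow\frac12\diag\Big(1-\frac{(1+\vartheta)e^{-2t}}{1+\vartheta e^{-2T}},\ 1-e^{-2t}\Big).
\]
The second entry is nonnegative. The first is negative throughout $[0,T/3]$, because $y=e^{-2T/3}>0.9$ satisfies
\[
(1+\vartheta)y-(1+\vartheta y^3)=(1-y)\big(\vartheta y(1+y)-1\big)>0 .
\]
Fix a sufficiently small absolute $\varsigma$. For every $t\in[0,T/3]$, we then have $\tilde J(t)=2I$, and every real matrix within distance $c$ of $K(t)$ has a real eigenvalue at most $-c$.

Now sample at the times $t_k=kT/\lceil T/a\rceil$, whose spacing is $a+O(a^2)$. Since $P(\tilde J)=I-a\tilde J+O(a^2)$, the matrices $K(t_k)$ satisfy the nominal recursion up to an error $O(a^2)$. The recursion contracts by $e^{-2a}$, so its periodic solution is $K(t_k)+O(a)$.

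Suppose that $t_k\in[0,T/3]$ modulo $T$. For small $a$, this periodic solution has an eigenvector with eigenvalue at most $-c$. Because $\tilde J(t_k)=2I$ and $P_i(2)=1+O(a)$, equation~\eqref{eq:nom} shows that the same vector is an eigenvector of every $\bar K_k^{(i)}$, with a negative eigenvalue. Every factor in~\eqref{eq:M} therefore multiplies it by a number at least $1$, whatever the values $\delta^{(i)}\ge0$.

Finally, take $J(\varphi)=\diag\big(\tilde J(t),\tilde J(t+T/3),\tilde J(t+2T/3)\big)$ with $t=T\varphi/(2\pi)$, and $\omega=2\pi/\lceil T/a\rceil$. The argument above applies to each block, and at every sample one of the three times lies in $[0,T/3]$ modulo $T$. The curve does not depend on any parameter. Hence $v\le C$, and the curve is admissible for small $a$ and large $\kappa$.
\end{proof}

The second curve supplies the factor $(\kappa L)^{-1/d}$. It is a uniform rotation. A schedule may cancel the error at particular rotation rates, and we use complex rates to show that it cannot do so at all of them.

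\begin{lemma}[Uniform rotation]\label{lem:rot}
There are absolute constants $\epsilon_0,c_1\in(0,1)$ with the following property. If $\kappa\ge8$, $a\le\min\{c,4d^2/\kappa\}$ and $0<\epsilon\le\epsilon_0$, then there are an admissible curve of size $3$ with $v=1$ and a sampling angle $|\omega|\le Ca\epsilon$ such that
\[
\norm{M_k^*}\ge\min\{0.7,\ \kappa(c_1\epsilon)^d\}\quad\text{for all }k .
\]
\end{lemma}
\begin{proof}
Part~1 computes the periodic solution. Parts~2 and~3 treat large and small $d$, respectively.

{\bf Part 1}: Let $\eta_0>0$ be a sufficiently small absolute constant, and require $4a\le\eta_0$. Choose an absolute $c_2\in(0,1/2]$ such that
\begin{align}
4d^2c_2^d\le\min\{\eta_0,\ (40\,d\,6^d)^{-1}\}\quad\text{for all }d\ge1. \label{eq:c2}
\end{align}
Put $b=\max\{4,c_2^d\kappa\}$ and $D=\diag(2,3,b)$, so that $ab\le\eta_0$ and $b\le\kappa/2$. Let $S$ be the $3\times3$ matrix with zero diagonal and all other entries $1$. Its eigenvalues are $2,-1,-1$. Let $\Omega$ be the skew-symmetric solution of $\Omega D^{-1}-D^{-1}\Omega=S$. Its entries are at most $12$ in modulus. The curve
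\[
J(\varphi)=e^{\varphi\Omega/\norm\Omega}De^{-\varphi\Omega/\norm\Omega}
\]
is admissible, with $v=1$. Parametrize the angle by $\omega=2\arctan(a\sigma\norm\Omega/2)$. Then $|\omega|\le Ca|\sigma|$ and
\[
J_k=U^kDU^{-k},\qquad U=(I+a\sigma\Omega/2)(I-a\sigma\Omega/2)^{-1}.
\]

Write $\mathcal A(X)=(UXU^{-1}-X)/a$. By substitution in~\eqref{eq:nom}, the matrices $U^kD^{-1}(I-Z)U^{-k}$ form a nominal solution exactly when
\begin{align}
a^{-1}(I-P(D))D^{-1}Z+\mathcal A(D^{-1}Z)=\mathcal A(D^{-1}). \label{eq:syl}
\end{align}
We study this linear equation for complex $\sigma$. We have $a^{-1}(I-P(D))D^{-1}=I+O(ab)$ and $\mathcal A(X)=\sigma(\Omega X-X\Omega)+O(|\sigma|^2\norm X)$. So, for small $\eta_0$ and $\epsilon_0$, it has a unique solution for $|\sigma|\le2\epsilon_0$. This solution is holomorphic and satisfies
\begin{align}
Z(\sigma)=\sigma\big(S+O(\eta_0+|\sigma|)\big). \label{eq:Z}
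\end{align}
The corresponding matrix~\eqref{eq:M} is $U^kD^{-1}W(\sigma)DU^{-k}$, where
\[
W(\sigma)=\prod_{i=0}^{d-1}\Big((1-\delta^{(i)})I+\delta^{(i)}P_i(D)Z(\sigma)\Big).
\]
It suffices to find a real $\sigma\in[-\epsilon,\epsilon]$ with
\begin{align}
\norm{D^{-1}W(\sigma)D}\ge\min\{3/4,\ \kappa(c\epsilon)^d\}. \label{eq:goal}
\end{align}
Indeed, an arbitrarily small change of $\sigma$ makes $\omega$ a sampling angle. Then $U$ is orthogonal of finite order, our solution is the periodic one, and continuity gives the lemma.

The coefficients of~\eqref{eq:syl} are rational in $\sigma$ of bounded degree. By Cramer's rule, the entries of $Z$ have a common denominator $g$ without zeros in $|\sigma|\le2\epsilon_0$, and $g$ and the numerators have degree at most an absolute constant $m_0$. Each entry of $g^dW$ is thus a polynomial of degree at most $m_0d$. Factoring $g$ shows that $|g|$ varies by a factor at most $3^{m_0}$ on $|\sigma|\le\epsilon$. By Lemma~\ref{lem:prior}(b), every entry of $W$ satisfies
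\begin{align}
\max_{\sigma\in[-\epsilon,\epsilon]}|W_{ll'}(\sigma)|\ge9^{-m_0d}\max_{\sigma\in\mathbb C,\,|\sigma|\le\epsilon}|W_{ll'}(\sigma)|. \label{eq:real}
\end{align}

{\bf Part 2}: Suppose that $c_2^d\kappa<4$, so $b=4$. Take $\sigma=\jmath\epsilon$. By~\eqref{eq:Z} and $P_i(D)=I+O(\eta_0)$, a factor of $W$ with step-size $\delta$ is within $\delta\epsilon/2$ of the normal matrix $(1-\delta)I+\jmath\delta\epsilon S$. The singular values of the latter are at least
\[
\sqrt{(1-\delta)^2+\delta^2\epsilon^2}\ge\max\{\delta\epsilon,\epsilon/2\}.
\]
Each factor therefore has smallest singular value at least $\epsilon/4$, and $\norm{W(\jmath\epsilon)}\ge(\epsilon/4)^d$. By~\eqref{eq:real}, some real $\sigma$ has $\norm{D^{-1}WD}\ge(c\epsilon)^d$. Since $1>c_2^d\kappa/4$, this gives~\eqref{eq:goal}.

{\bf Part 3}: Suppose that $b=c_2^d\kappa$. We compare $W$ with $\Phi(Z)$, where
\[
\Phi(z)=\prod_{i=0}^{d-1}\big(1-\delta^{(i)}+\delta^{(i)}P_i(2)z\big),\qquad\Psi=\Phi-\Phi(0),\qquad\mu=\max_{|z|\le\epsilon}|\Psi(z)| .
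\]
If $|\Phi(0)|\ge3/4$, then $\sigma=0$ gives~\eqref{eq:goal}. Assume from now on that $|\Phi(0)|<3/4$.

{\em (a) We have $\mu\ge(c\epsilon)^d$.} Since $P_i(2)\ge1/2$, every factor of $\Phi(\jmath)$ has modulus at least $1/\sqrt5$. It is also at least as large in modulus as the corresponding factor of $\Phi(0)$. Some $\delta^{(i)}$ is at least $1/(4d)$, as otherwise $\Phi(0)>3/4$. This factor gives $|\Phi(0)|\le(1+(8d)^{-2})^{-1/2}|\Phi(\jmath)|$. Hence $|\Psi(\jmath)|\ge c\,d^{-2}5^{-d/2}$. Finally, $\mu\ge\epsilon^d|\Psi(\jmath)|$, by the maximum principle for the polynomial $z^d\Psi(1/z)$.

{\em (b) For $|\sigma|\le\epsilon$, we have $|W_{13}-\Phi(Z)_{13}|\le\mu/20$.} For $\cI\subset\{0,\ldots,d-1\}$, put
\[
t_\cI=\prod_{i\in\cI}\delta^{(i)}P_i(2)\epsilon\prod_{i\notin\cI}|1-\delta^{(i)}|,\qquad t_*=|\Phi(\jmath\epsilon)| .
\]
Then $t_*^2=\sum_\cI t_\cI^2$ and $\mu\ge t_*-t_\emptyset$. We claim that $t_\cI\le2\mu$ whenever $|\cI|\ge2$. If $t_*\ge2t_\emptyset$, then $t_\cI\le t_*\le2\mu$. Otherwise $t_\emptyset>0$, and splitting $\cI$ into two nonempty sets $\cI',\cI''$ gives
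\[
t_\cI t_\emptyset=t_{\cI'}t_{\cI''}\le\tfrac12(t_*^2-t_\emptyset^2)\le\tfrac32\mu\,t_\emptyset ,
\]
which proves the claim.

Expand $W$ and $\Phi(Z)$ according to the set $\cI$ of factors that contribute $Z$. For $|\cI|\le1$, the corresponding terms have the same first row. For the other terms, use that $\norm Z\le3\epsilon$ and that $P_i(D)/P_i(2)$ is diagonal with entries in $[1-ab,1]$. Replacing these diagonal matrices by $I$ one at a time changes a term by at most $d\,3^dab\,t_\cI$. The total is at most $2d\,6^dab\,\mu$. As $ab\le4d^2c_2^d$, this is at most $\mu/20$ by~\eqref{eq:c2}.

{\em (c) Some complex $|\sigma_*|\le\epsilon$ has $|\Phi(Z(\sigma_*))_{13}|\ge\mu/10$.} The spectral projection of $S$ for the eigenvalue $2$ has all entries $1/3$, and
\[
\big[(\lambda I-S)^{-1}\big]_{13}=\frac1{(\lambda-2)(\lambda+1)} .
\]
Let $\Gamma$ be the circle $|\lambda+1|=0.1$. By~\eqref{eq:Z}, for small $\eta_0$ and $\epsilon_0$, the matrix $Z(\sigma)/\sigma$ has the following properties on $|\sigma|\le\epsilon$. It has a simple eigenvalue $\lambda_1(\sigma)$, holomorphic in $\sigma$, with $|\lambda_1-2|\le0.1$. The associated projection $\Pi$ has $|\Pi_{13}|\ge0.32$. The other eigenvalues lie inside $\Gamma$, and the $(1,3)$ entry of the resolvent has modulus at most $3.6$ on $\Gamma$.

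Choose $z_*$ with $|z_*|=\epsilon$ and $|\Psi(z_*)|=\mu$. On the circle $|\sigma|=0.55\epsilon$ we have $|\sigma\lambda_1-2\sigma|<0.1\epsilon\le|2\sigma-z_*|$. By Rouch\'e's theorem, $\sigma_*\lambda_1(\sigma_*)=z_*$ for some $|\sigma_*|<0.55\epsilon$. At this point,
\[
\Phi(Z)_{13}=\Psi(Z)_{13}=\Psi(z_*)\Pi_{13}+\frac1{2\pi\jmath}\oint_\Gamma\Psi(\sigma_*\lambda)\big[(\lambda I-Z/\sigma_*)^{-1}\big]_{13}\,d\lambda .
\]
On $\Gamma$ we have $|\sigma_*\lambda|\le0.605\epsilon$, so Schwarz's lemma gives $|\Psi(\sigma_*\lambda)|\le0.605\mu$. Therefore $|\Phi(Z)_{13}|\ge(0.32-0.36\cdot0.605)\mu\ge\mu/10$.

Together, (a)--(c) give $|W_{13}(\sigma_*)|\ge(c\epsilon)^d$. By~\eqref{eq:real}, the same holds at a real $\sigma\in[-\epsilon,\epsilon]$, with a smaller $c$. Since $(D^{-1}WD)_{13}=\frac12c_2^d\kappa W_{13}$, we obtain~\eqref{eq:goal}.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let $n\ge8$, $L\ge2$, $q\in\{1,2\}$, $d\ge1$ and $\kappa\ge C_0d^q$. Take any schedule of length $d$, required to be short if $q=1$. Then there is a $C^\infty$ system on $\R^n$, with $N=1$ and satisfying Assumptions~\ref{as:1}--\ref{as:3}, that has a periodic trajectory of speed
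\[
\Delta\le C_0\,d^q(\kappa L)^{-1/d}
\]
on which the observer is unstable.
\end{theorem}
\begin{proof}
We dispose of schedules for which the preconditioner diverges, bound $a$ for the others, and then apply the two constructions.

{\bf Part 1}: Suppose that $|P(\lambda)|>1$ for some $\lambda\in[1,\kappa]$. Take $h(x)=\lambda x$, $F(x)=\frac32x/\sqrt{1+\norm x^2}$, $\cO=\{\norm x\le3/2\}$ and $x_k=0$, so that $\Delta=0$. If $z$ is an eigenvalue of $I-\lambda K_1^{(0)}$, then $M_k$ multiplies the associated eigenvector by
\[
\prod_{i=0}^{d-1}\big(1-\delta^{(i)}+\delta^{(i)}P_i(\lambda)P(\lambda)^{k-1}z\big).
\]
All $P_i(\lambda)$ are nonzero. So, for almost every $K_1^{(0)}$, we have $z\ne0$ and none of these products vanishes. The products equal $1$ if all $\delta^{(i)}=0$, and otherwise tend to infinity in modulus. Since $F_x(0)=\frac32I$, the observer is unstable.

{\bf Part 2}: Now suppose that $|P|\le1$ on $[1,\kappa]$. We claim that
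\begin{align}
a\le4d^q/\kappa. \label{eq:a}
\end{align}
This is immediate for short schedules. For $q=2$, let $P_{\max}=\max_{[0,\kappa]}|P|$, and take $C_0\ge4$. Lemma~\ref{lem:prior}(a) gives $|P'|\le2d^2P_{\max}/\kappa\le P_{\max}/2$ on $[0,\kappa]$. Hence $P_{\max}\le1+P_{\max}/2$, so $P_{\max}\le2$ and $a=|P'(0)|\le4d^2/\kappa$.

{\bf Part 3}: By~\eqref{eq:a}, Lemmas~\ref{lem:turn} and~\ref{lem:rot} apply once $C_0$ is large. Put $\epsilon=(2/c_1)(\kappa L)^{-1/d}$. If $\epsilon\le\epsilon_0$, Lemma~\ref{lem:rot} gives
\[
\norm{M_k^*}\ge\min\{0.7,\ 2^d/L\}\ge4/(3L),\qquad v|\omega|\le Ca\epsilon .
\]
If $\epsilon>\epsilon_0$, Lemma~\ref{lem:turn} gives $\norm{M_k^*}\ge1\ge4/(3L)$ and $v|\omega|\le Ca\le Ca\epsilon/\epsilon_0$. In both cases, Lemma~\ref{lem:real} provides a system on which the observer is unstable, with $\Delta\le C\kappa a\epsilon\le Cd^q(\kappa L)^{-1/d}$.
\end{proof}

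Let $d_q(\kappa,\bar\Delta)$ be the least $d$ for which one schedule, short if $q=1$, converges locally on every trajectory that satisfies Assumptions~\ref{as:1}--\ref{as:3} and has speed at most $\bar\Delta$.

\begin{corollary}\label{cor}
Fix $n\ge8$, $L\ge2$, $q\in\{1,2\}$ and $0<\bar\Delta<\infty$. As $\kappa\to\infty$,
\[
d_q(\kappa,\bar\Delta)=(1+o(1))\frac{\ln\kappa}{q\ln\ln\kappa},\qquad d_q(\kappa,\infty)=\Theta(\kappa^{1/q}).
\]
\end{corollary}
\begin{proof}
The quantity $d^q(\kappa L)^{-1/d}$ increases with $d$. For fixed $t>0$ and $d=\lceil t\ln\kappa/(q\ln\ln\kappa)\rceil$, it equals $(\ln\kappa)^{q-q/t+o(1)}$. If $t>1$, it tends to infinity and Theorem~\ref{thm:upper} applies. If $t<1$, it tends to zero, and Theorem~\ref{thm:lower} excludes this and every smaller $d$.

Without a bound on the speed, Theorem~\ref{thm:lower} excludes every $d$ with $d^q\le\kappa/C_0$. Conversely, if $d^q\ge C\kappa$ and $d\ge\ln L$, then $\chi\le2$ and $(\kappa L)^{-1/d}\ge e^{-2}$. So~\eqref{eq:cond} holds for every $\Delta$ when $C$ is large.
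\end{proof}

We now compare these results with the conditions of~\cite[Theorem~1]{source}, for symmetric Jacobians and fixed $n\ge8$ and $L\ge2$.
\begin{itemize}
\item {\bf Number of iterations}: At the speeds $\Delta<1/2$ admitted there, order $\kappa$ iterations can be replaced by $(1+o(1))\ln\kappa/\ln\ln\kappa$, using a constant short step-size. Long steps halve this number asymptotically, and no schedule does better.
\item {\bf Conditions (iv)--(v)}: With short steps, the restriction on the speed can be dropped once $d$ is a large enough multiple of $\kappa$. With long steps, a multiple of $\sqrt\kappa$ suffices. Below these orders some restriction is necessary.
\item {\bf Step-size of the estimate}: Theorem~\ref{thm:upper} uses $\delta^{(i)}=1$, while Theorem~\ref{thm:lower} allows all $\delta^{(i)}\ge0$. In the range of Theorem~\ref{thm:lower}, damping and over-relaxation therefore improve the speed limit by at most a factor of order $\chi\le n$.
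\end{itemize}

{\bf Relation with Newton observer}: Under Assumptions~\ref{as:1}--\ref{as:3}, one exact Newton step per sample turns a small error $e$ into an error of order $e^2$, at any speed. The Newton observer thus converges locally on all our examples. The instability in Theorem~\ref{thm:lower} comes from the way the preconditioner is computed.

{\bf Scope of the results}: The radius $r$ in Theorem~\ref{thm:upper} is not optimized and may be smaller than the radius in~\cite{source}. Theorem~\ref{thm:lower} is a worst-case statement, witnessed by systems with $N=1$. It does not cover step-sizes that change between samples or depend on the data, nor the variant in~\cite{source} that adds a multiple of $I$ to $H_x$.

\section{Conclusion}

For symmetric Jacobians, $L\ge2$ and fixed dimension $n\ge8$, we showed that the speed limit of the IPG observer over all repeated nonnegative schedules is of order $d^2(\kappa L)^{-1/d}$ when $\kappa\ge C_0d^2$. Over short schedules it is of order $d(\kappa L)^{-1/d}$ when $\kappa\ge C_0d$. The examples are smooth, periodic and uniformly observable. We leave open whether the factor $\chi$ is needed as the dimension grows, whether the limit is higher in dimensions below eight, and how much is gained by predicting the next preconditioner from the dynamics.

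\end{document}
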